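\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Temporal Configuration Model:\\ Three Snapshots Determine the Dynamics Between Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many snapshots are needed to recover the dynamics of a bounded-degree temporal configuration model whose distribution of edge persistence probabilities is unknown. Any three snapshots, at any fixed spacing, recover the local law of the entire network sequence between them at the parametric rate. Two snapshots do not. With egocentric data, a window of $T\ge2$ time steps requires exactly $1+\lceil\log_2(T+1)\rceil$ snapshots, and with anonymous edge histories it requires order $\sqrt T$. The same numbers are necessary and sufficient for predicting SIR epidemic curves over the window.
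\end{abstract}

\section{Introduction}

Contact networks change continually, but they are often observed only occasionally. Between two waves of a study, a relationship may end, be replaced, and be replaced again. An infection can travel along all of these contacts, including those that no wave records. Frequent observation is the obvious remedy, and empirical work shows that temporal resolution matters for modeling transmission. \cite{fidelity} However, each additional wave has a cost in money, participant effort and privacy.

Le, Hambridge and Onnela introduced the temporal configuration model (TCM) to study this trade-off. \cite{lho} Each edge survives a time step with a latent persistence probability, and the stubs of broken edges are rematched at random. They asked how much temporal information is needed to recover the model, and how fine it must be to describe a spreading process. When the persistence probabilities are drawn from a distribution $W$, they estimate its $j$th moment by the fraction of initial edges that survive $j$ steps. The first $T$ moments, which govern the first $T$ steps, then take $T+1$ consecutive snapshots. These must begin when the process does, because long-lived edges accumulate and bias later survival fractions.

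Other work on inference from snapshots has concentrated on parametric models. Formation and dissolution rates can be fitted by likelihood methods, and on- and off-time distributions can be fitted to long series of edge counts. \cite{zmn,mw,hmw} Tie durations can also be inferred from egocentric surveys that ask about them directly. \cite{kriv} The best lag between two waves has been studied for exponential durations and, by simulation, for a mechanistic contact model. \cite{ba,sho} The latter study raises the possibility that egocentric data are inadequate where sociocentric data would succeed. We know of no earlier result that determines the number of snapshots needed for an unrestricted persistence distribution.

We show that the number is three, whatever the length of the window and wherever the middle snapshot falls. The reason is that both ends of an edge are freed at the same moment, so the unobserved ages of their later edges are correlated. Along a walk that alternates between lost and gained edges, these ages form a Markov chain, and a third snapshot supplies one noisy bit about each age. A long walk through the network can therefore replace a long series of observations in time. We then find exactly how many snapshots are needed when contacts cannot be linked across respondents, and the order of that number when node identities are removed altogether. All lower bounds hold for arbitrary estimators in the finite network. Finally, we show that predicting SIR epidemic curves is equivalent to this estimation problem, so the two questions of \cite{lho} have the same answer.

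\section{Temporal Network Model}
\subsection{Model Specification}

There are $N$ nodes with known degrees in $\{1,\dots,K\}$, where $K$ is fixed and $N\to\infty$. The degree sequence is otherwise arbitrary. We write $X$ for the number of edges, $\bar k=2X/N$ for the mean degree, and $k^*$ for the degree of the node that owns a uniformly chosen stub.

Let $W$ be a distribution on $(0,1)$ with moments $m_j=\int p^j\,dW$. Let $\varphi$ be a positive nondecreasing function on $(0,1)$ with $\int\varphi\,dW=1$. We call such a pair $(W,\varphi)$ \emph{admissible}. The graph $G_0$ is a uniform matching of the $2X$ stubs, with self-loops and multi-edges allowed. Every dyad then independently receives a persistence probability, which it keeps forever. This is drawn from $\varphi W$ if the dyad is joined in $G_0$, and from $W$ otherwise. To obtain $G_t$, each edge of $G_{t-1}$ is retained independently with the probability of its dyad, and the freed stubs are matched uniformly.

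The choice $\varphi=1$ is Model 2 of \cite{lho} with probabilities fixed over time, and a point mass $W$ gives their Model 1. The choice $\varphi\propto1/(1-p)$, when integrable, describes a large network in which survivor bias has reached equilibrium.

Fix a horizon $H\ge1$. A \emph{spell} is the life of one edge, from its creation to its first failed trial. Its \emph{type} is the interval $I=[b,e]\subset\{0,\dots,H\}$ of times at which it is present. The spells of a stub partition $\{0,\dots,H\}$ into intervals, and we call this partition the \emph{pattern} $\omega$ of the stub. Set
\begin{equation}\label{mu}
w_{[b,e]}=\int p^{e-b}(1-p)^{1\{e<H\}}\varphi^{1\{b=0\}}\,dW,\qquad \mu(\omega)=\prod_{I\in\omega}w_I .
\end{equation}
Thus $\mu$ is the law of a renewal process. Restricting the integrals to a compact subinterval of $(0,1)$ shows that $w_I\ge\epsilon_0^{|I|}$ for some $\epsilon_0>0$ that does not depend on $H$.

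Under $\mu$, let $v_t$ be the probability that a spell starts at time $t$, and let $u_t$ be the same probability when $\varphi=1$. Note that $u_t$ is positive and is a polynomial in $m_1,\dots,m_t$. A pattern contains $I=[b,e]$ with probability $\mu_I=v_bw_I$. The spell present at time $t$ has persistence distribution $\varphi_tW$, where
\begin{equation}\label{phi}
\varphi_0=\varphi,\qquad \varphi_{t+1}(p)=p\,\varphi_t(p)+v_{t+1}.
\end{equation}
In particular $(W,\varphi_t)$ is admissible. The probability that times $s\le t$ belong to the same spell is $c(s,t)=\int p^{t-s}\varphi_s\,dW$. When $\varphi=1$,
\begin{equation}\label{overlap}
c(s,t)=\sum_{j=0}^s u_jm_{t-j}.
\end{equation}

We next describe the neighborhood of a typical node by a random tree $\mathcal T(\mu)$. The root has the degree of a uniformly chosen node, and its stubs have independent patterns with law $\mu$. Each spell, of type $I$ say, leads to a new node with degree distributed as $k^*$. The stub through which this node is reached has pattern law $\mu(\,\cdot\mid I\in\omega)$, and its other stubs have independent patterns with law $\mu$. The construction is repeated for all the remaining spells of the new node.

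An \emph{exploration of size $M$} starts at a node and reveals the patterns of its stubs. It then follows at most $M$ spells, one at a time, each time revealing the node at the other end and the patterns there. It may use its own coin tosses and independent random labels attached to nodes and spells. It notices if it returns to a node, but makes no other use of node names. It outputs a number $f\in[0,1]$. We write $\bar f$ for the average output over all $N$ starting nodes and $E_\mu f$ for the expected output on $\mathcal T(\mu)$.

\begin{lemma}\label{local}
There is a constant $C$, depending only on $K$ and $\epsilon_0$, such that for every finite family $\mathcal F$ of explorations of size $M\ge1$, every $r\ge1$ and every $x>0$,
\[
P\Big(\max_{f\in\mathcal F}|\bar f-E_\mu f|>x\Big)\le \frac{CH^2}{r}+\frac{|\mathcal F|\,M^2e^{CHr}}{Nx^2}.
\]
In particular, $\bar f=E_\mu f+O_p(N^{-1/2})$ when $H$ and $M$ are fixed.
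\end{lemma}

\pf We first consider the \emph{renewal version} $P^*$ of the model, in which every spell draws a fresh persistence probability. A history is a list of all the spells with their stubs and types. Let $n_I$ count the spells of type $I$, and let $F_t$ count those that start at $t$. With $(-1)!!=1$,
\begin{equation}\label{history}
P^*(\text{history})=\prod_Iw_I^{n_I}\Big/\prod_{t=0}^H(2F_t-1)!!.
\end{equation}

Let $\hat\mu$ be the empirical distribution of the $2X$ patterns. Given the past, the $X$ current spells survive the next step independently, with probabilities determined by their starting times. Hence each pattern has law $\mu$, and its conditional law given the past depends only on that stub's own past. Each of the $H$ increments of the Doob martingale of $\hat\mu(\omega)$ is therefore an average of $X$ conditionally independent centered terms bounded by $1$. This gives
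\begin{equation}\label{var}
E^*\big(\hat\mu(\omega)-\mu(\omega)\big)^2\le H/X .
\end{equation}

A history is equivalent to an assignment of patterns to stubs together with, for each $I$, a perfect matching of the stubs whose patterns contain $I$. By (\ref{history}), all histories with the same $\hat\mu$ are equally likely. Given $\hat\mu$, we may thus write the patterns on $2X$ cards, match the cards uniformly and independently for each $I$, and deal the cards to the stubs uniformly.

Run the exploration from two independent uniform nodes, exposing this randomness only when needed. Following a spell requires us to draw a partner card, a stub for that card, and cards for the other stubs of its node. If all draws were made with replacement, we would obtain two independent explorations of $\mathcal T(\hat\mu)$. There are at most $CM$ draws. Each is from a pool of at least $N\min\hat\mu$ items, of which at most $CM$ have been used. The two procedures can therefore be coupled with failure probability at most $CM^2/(N\min\hat\mu)$. Applying this to the first two conditional moments of $\bar f$ gives
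\[
E^*\big[(\bar f-E_{\hat\mu}f)^2\mid\hat\mu\big]\le \frac{CM^2}{N\min\hat\mu}.
\]
Coupling the pattern draws of two trees gives
\begin{equation}\label{lip}
|E_{\hat\mu}f-E_\mu f|\le CM\,\|\hat\mu-\mu\|_1/\min\mu .
\end{equation}
There are $2^H$ patterns and $\min\mu\ge\epsilon_0^{H+1}$. By (\ref{var}), the event $\min\hat\mu<\frac12\min\mu$ has probability at most $e^{CH}/N$. Altogether, $E^*(\bar f-E_\mu f)^2\le M^2e^{CH}/N$.

We now return to the TCM. Let $\mathcal R$ be the number of spells minus the number of dyads that are ever joined. The probability of a history is given by (\ref{history}), except that the spells of one dyad share a single integral over $p$. That integral is at most the weight $w_I$ of the dyad's first spell. Hence
\begin{equation}\label{lr}
P(\text{history})\le\epsilon_0^{-(H+1)\mathcal R}P^*(\text{history}),\quad\text{with equality if }\mathcal R=0.
\end{equation}
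At time $t$, a freed stub is matched to an earlier neighbor of its node with probability at most $K^2t/(2F_t-1)$. When $F_t\ge2$, the expected number of pairs of new edges on a common dyad is at most $(2F_tK)^2/[(2F_t-1)(2F_t-3)]\le6K^2$. Summing over stubs and times gives $E\mathcal R\le CH^2$. We finish by applying Markov's inequality to $\{\mathcal R>r\}$, and (\ref{lr}) with Chebyshev's inequality on its complement.\epf

Consider a window $[t_0,t_0+T]$ and put $a_j=c(t_0,t_0+j)$. By (\ref{mu}) and (\ref{phi}), the restriction of $\mathcal T(\mu)$ to this window is the tree of the pair $(W,\varphi_{t_0})$ with horizon $T$. Its pattern probabilities are polynomials in
\[
\theta=(m_1,\dots,m_{T-1},\,a_1,\dots,a_T).
\]
So $\theta$ determines the local law of the whole sequence $G_{t_0},\dots,G_{t_0+T}$. We write $E_\theta f$ for $E_\mu f$ when $f$ uses only this window. If $\varphi=1$ and $t_0=0$, then $a_j=m_j$, and $\theta$ amounts to the first $T$ moments of $W$.

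\subsection{Inference}

We begin with two snapshots at times $s<t$ and let $g=t-s$. An edge is \emph{lost} if it is present at $s$ but not at $t$, and \emph{gained} in the opposite case. In the tree, a stub is \emph{changed} if its spells at $s$ and $t$ differ. Its lost spell is first absent at some time $s+d$, and its gained spell starts at some time $s+b$, where $1\le d\le b\le g$. We call $d$ the death time and $b$ the birth time. Neither is observed. Given that the stub is changed, their joint distribution is
\begin{equation}\label{Gamma}
\Gamma(d,b)=\frac{\alpha_d\,u_{b-d}\,m_{g-b}}{1-c(s,t)}\,1\{d\le b\},\qquad \alpha_d=\int p^{d-1}(1-p)\varphi_s\,dW.
\end{equation}
The matrix $\Gamma$ is upper triangular with positive diagonal. Let $\lambda$ and $\pi$ be the marginal distributions of $d$ and $b$, and let $\Lambda=\operatorname{diag}(\lambda)$.

An \emph{alternating walk} moves as follows. After reaching a node along a gained edge, it leaves along a uniformly chosen lost edge, and vice versa. This requires only the two graphs, and not the identities of the stubs. Define
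\[
\kappa=E\Big[\frac1{1+Z}\Big]\ge\frac1K,\qquad Z\mid k^*\sim\text{Binomial}\big(k^*-1,\,1-c(s,t)\big).
\]

\begin{lemma}\label{walk}
Start an alternating walk on $\mathcal T(\mu)$ along the gained spell of a root stub that is conditioned to be changed. The birth times of the successive gained spells form a stationary Markov chain with distribution $\pi$. Its transition matrix $A$ satisfies
\begin{equation}\label{J}
J:=\operatorname{diag}(\pi)A=\kappa^2\,\Gamma^{\top}\Lambda^{-1}\Gamma+(1-\kappa^2)\pi\pi^{\top},\qquad \det A\ge K^{-2g}(\det\Gamma)^2 .
\end{equation}
Given this chain, the gained spells end independently, each with its conditional law under $\mu$ given its birth time. The same holds for the death times and starting times of the lost spells, with $\Gamma$ transposed and $\lambda,\pi$ exchanged, when the walk starts along a lost spell.
\end{lemma}

\pf By (\ref{mu}), given that a spell starts at a specified time, the parts of a pattern before and after that time are independent. Suppose the walk reaches a node along a gained spell with birth time $b$. The arrival stub then has death time $d$ with probability $\Gamma(d,b)/\pi_b$, whatever the end of the gained spell and the earlier course of the walk.

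The number of other changed stubs at this node is distributed as $Z$ and is independent of the arrival stub. So with probability $\kappa$ the walk leaves through the arrival stub. Otherwise it leaves through an independent changed stub, whose death time has law $\lambda$. In both cases the start of the lost spell has its conditional law given $d$, and it does not affect the next step. The step from a lost spell to a gained spell is symmetric.

It follows that the successive birth and death times form a Markov chain, that the other ends of the spells are conditionally independent, and that every adjacent pair $(d,b)$ has distribution
\[
\Gamma_\kappa=\kappa\Gamma+(1-\kappa)\lambda\pi^\top=\Gamma\big(\kappa\,\mathrm{Id}+(1-\kappa)\one\pi^\top\big).
\]
Thus $J=\Gamma_\kappa^\top\Lambda^{-1}\Gamma_\kappa$, which expands to (\ref{J}) because $\Gamma^\top\one=\pi$. Finally, $\det\Gamma_\kappa=\kappa^{g-1}\det\Gamma$, and all entries of $\lambda$ and $\pi$ are at most $1$.\epf

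A third snapshot attaches one observable bit to each state of this chain, giving a hidden Markov model. Alexandrovich, Holzmann and Leister, building on Allman, Matias and Rhodes, proved that such a model is identifiable when the chain is ergodic, its transition matrix is invertible and its emission distributions are distinct. \cite{ahl,amr} We need a quantitative version. Our proof uses the Cayley--Hamilton theorem to undo the transitions and then applies the classical moment argument of Prony.

For a stationary chain on $\{1,\dots,g\}$ with distribution $\pi$ and transition matrix $A$, let $Y_1,Y_2,\dots$ be conditionally independent bits, where a visit to state $j$ gives a $1$ with probability $\rho_j$. For a finite set $F$ of positions, let $y(F)=E\prod_{i\in F}Y_i$.

\begin{lemma}\label{hmm}
Let $(\pi,A,\rho)$ and $(\pi',A',\rho')$ be two such models on $g$ states, with $\rho$ and $\rho'$ both nondecreasing or both nonincreasing. Suppose that for some $0<\eta\le1/2$,
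\[
\min_i\pi_i\ge\eta,\qquad\min_{i\ne j}|\rho_i-\rho_j|\ge\eta,\qquad|\det A|\ge\eta^g .
\]
Let $\delta=\max|y(F)-y'(F)|$ over $F\subset\{1,\dots,4g^2\}$. Then, for an absolute constant $C$ and all $i,j$,
\[
|\rho_i-\rho_i'|+|\pi_iA_{ij}-\pi_i'A_{ij}'|\le\eta^{-Cg^2}\delta .
\]
\end{lemma}

\pf Write $x\preceq\delta$ if $|x|\le\eta^{-Cg^2}\delta$ for an absolute constant $C$. We may assume that $\delta\le\eta^{C'g^2}$ for a large absolute constant $C'$, since otherwise the claim is trivial.

Let $R=\operatorname{diag}(\rho)$ and $B=RA$. For a product $\Phi$ of factors $A$ and $B$, we have $\pi^\top\Phi\one=y(F)$, where $F$ lists the positions of $B$. Hence, for any noncommutative polynomial $\Phi$ of degree at most $4g^2$,
\begin{equation}\label{words}
|\pi^\top\Phi(A,B)\one-\pi'^\top\Phi(A',B')\one|\le|\Phi|\,\delta,
\end{equation}
where $|\Phi|$ is the sum of the absolute values of its coefficients.

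We first show that $A'$ is invertible. Define the polynomial $q$ by $1-xq(x)=\det(\mathrm{Id}-xA^{-1})$. By Cayley--Hamilton, $q(A)=A^{-1}$, so $R=Bq(A)$. The eigenvalues of $A$ lie in the unit disc, so $|q|\le2^g/|\det A|\le(2/\eta)^g$. Put $\tilde R=B'q(A')$, and for $e\in\{0,1\}$ consider the $g\times g$ matrices
\[
H_e=(\pi^\top R^iA^eR^j\one)_{0\le i,j<g},\qquad \tilde H_e=(\pi'^\top\tilde R^iA'^e\tilde R^j\one)_{0\le i,j<g}.
\]
Each is a product of three square matrices, with $A^e$ or $A'^e$ in the middle. So $\det H_1=\det A\det H_0$ and $\det\tilde H_1=\det A'\det\tilde H_0$. By Vandermonde's formula,
\[
\det H_0=\prod_i\pi_i\prod_{i<j}(\rho_i-\rho_j)^2\ge\eta^{g^2}.
\]
The entries of $H_e$ lie in $[0,1]$, and by (\ref{words}) those of $\tilde H_e$ differ from them by at most $(2/\eta)^{2g^2}\delta$. Therefore $\det\tilde H_e-\det H_e\preceq\delta$. For large $C'$, each $\det\tilde H_e$ is within a factor of $2$ of $\det H_e$, and so $|\det A'|\ge\eta^g/4$.

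Now define $\bar q$ by $1-x\bar q(x)=\det(\mathrm{Id}-xA^{-1})\det(\mathrm{Id}-xA'^{-1})$. It has degree $2g-1$ and $|\bar q|\le4(2/\eta)^{2g}$. This single polynomial gives both $R=B\bar q(A)$ and $R'=B'\bar q(A')$. By (\ref{words}), for $k<2g$ and $i,j<g$,
\begin{equation}\label{close}
\pi^\top R^k\one-\pi'^\top R'^k\one\preceq\delta,\qquad \pi^\top R^iAR^j\one-\pi'^\top R'^iA'R'^j\one\preceq\delta .
\end{equation}

Apply the first bound to the polynomial $\prod_k(x-\rho_k')\prod_{i\ne j}(x-\rho_i)$, which vanishes at every $\rho_k'$ and at every $\rho_i$ with $i\ne j$. This gives $\prod_k|\rho_j-\rho_k'|\preceq\delta$. For large $C'$, each of the $g$ disjoint intervals $(\rho_j-\eta/3,\rho_j+\eta/3)$ must therefore contain some $\rho_k'$. So each contains exactly one, and monotonicity forces $k=j$. The other factors of the product are at least $2\eta/3$, whence $\rho_j-\rho_j'\preceq\delta$.

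Finally, let $L_i$ be the Lagrange polynomial with $L_i(\rho_k)=1\{i=k\}$. Then $|L_i|\le(2/\eta)^g$, so $L_i(\rho_k')-1\{i=k\}\preceq\delta$. Consequently $\pi'^\top L_i(R')A'L_j(R')\one-\pi_i'A_{ij}'\preceq\delta$, while $\pi^\top L_i(R)AL_j(R)\one=\pi_iA_{ij}$. The second bound in (\ref{close}) completes the proof.\epf

We can now construct the estimator. Suppose that we observe $G_{t_0},G_{t_1},G_{t_2}$, and put $g=t_1-t_0$, $h=t_2-t_1$ and $T=g+h$. Ignoring self-loops and multiplicities, we compute three groups of statistics.
\begin{enumerate}
\item For $i<j$, let $\hat c_{ij}$ be the number of edges common to $G_{t_i}$ and $G_{t_j}$, divided by $X$. It estimates $c_{ij}=c(t_i,t_j)$.
\item For the gap $(t_0,t_1)$, start an alternating walk in each direction along every gained edge. Let $Y_i$ indicate whether the $i$th gained edge of the walk belongs to $G_{t_2}$. For each $F\subset\{1,\dots,4T^2\}$, average $\prod_{i\in F}Y_i$ over the walks.
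\item Do the same for the gap $(t_1,t_2)$, now starting along lost edges. Here $Y_i$ indicates whether the $i$th lost edge belongs to $G_{t_0}$.
\end{enumerate}
A walk that cannot continue contributes $0$, and an empty average is $0$. Let $\hat y$ be the vector of all these statistics. For an admissible pair $(W',\varphi')$, let $y(W',\varphi')$ be the corresponding vector on its tree, observed at times $0,g,T$. The true value is $y=y(W,\varphi_{t_0})$.

If $|\hat c_{02}-\hat c_{01}\hat c_{12}|\le N^{-1/4}$, let $\hat W$ be the point mass at $\hat c_{12}^{1/h}$ and let $\hat\varphi=1$. Otherwise, choose an admissible pair $(\hat W,\hat\varphi)$ that minimizes $\|y(\hat W,\hat\varphi)-\hat y\|_\infty$ to within $1/N$. Let $\hat\theta$ be the parameter vector of this pair for the window $[0,T]$. The procedure uses the two gaps $g$ and $h$, but not $t_0$ or $\varphi$.

\begin{theorem}\label{main}
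For every admissible pair $(W,\varphi)$ and any fixed times $0\le t_0<t_1<t_2$,
\[
\hat\theta=\theta+O_p(N^{-1/2}).
\]
Moreover, for every exploration $f$ of fixed size of the complete sequence $G_{t_0},G_{t_0+1},\dots,G_{t_2}$, the prediction from three snapshots satisfies $E_{\hat\theta}f=\bar f+O_p(N^{-1/2})$.
\end{theorem}

\pf Each $\hat c_{ij}$ equals $K/\bar k$ times the average of an exploration. Each walk statistic is a ratio of two such averages. The numerator sums the contributions of the walks starting at a node, the denominator counts these walks, and both are divided by $K$. The tree mean of the denominator is at least $(1-c_{01})/K$ or $(1-c_{12})/K$, according to the gap. Lemma \ref{local} therefore gives $\|\hat y-y\|_\infty=O_p(N^{-1/2})$.

By Lemma \ref{walk}, both sequences of bits are hidden Markov models on the tree. We check that their emission probabilities are monotone. Reweighting a distribution by $p$ changes the mean of a function $\chi$ by $\operatorname{Cov}(\chi,p)/E(p)$. If $\chi$ is strictly increasing, this is nonnegative, and it is positive unless the distribution is a point mass.

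In the first gap, the emission probability of state $b\in\{1,\dots,g\}$ is
\begin{equation}\label{emit1}
\rho_b=\varrho_{g-b},\qquad\varrho_j=m_{j+h}/m_j .
\end{equation}
Here $\varrho_j$ is the mean of $p^h$ under the distribution proportional to $p^jW$. In the second gap, the emission probability of state $d\in\{1,\dots,h\}$ is
\begin{equation}\label{emit2}
\rho_d=(a_{g+d-1}-a_{g+d})/\alpha_d,
\end{equation}
with $\alpha_d$ taken at $s=t_1$. This is the mean of $\psi=p^g\varphi_{t_0}/\varphi_{t_1}$ under the distribution proportional to $p^{d-1}(1-p)\varphi_{t_1}W$. By (\ref{phi}), $1/\psi=1+\sum_{b=1}^gv_{t_0+b}\,p^{-b}/\varphi_{t_0}$, so $\psi$ is strictly increasing. Thus $\varrho_j$ is nondecreasing in $j$, and (\ref{emit2}) is nondecreasing in $d$, for every admissible pair. Both are strictly increasing unless $W$ is a point mass.

If $W$ is a point mass, then $c_{02}=c_{01}c_{12}$. The first branch of the estimator is used with probability tending to one, and it has the stated rate. Suppose from now on that $W$ is not a point mass. We have $c_{12}=c_{02}+(1-c_{01})\sum_b\pi_b\varrho_{g-b}$, with $\pi$ from the first gap. Also $a_T/a_g\ge\varrho_g$, because $\varphi_{t_0}$ is nondecreasing. Hence
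\begin{equation}\label{test}
c_{02}-c_{01}c_{12}=a_g(1-a_g)\Big(\frac{a_T}{a_g}-\sum_b\pi_b\varrho_{g-b}\Big)\ge a_g(1-a_g)(\varrho_g-\varrho_{g-1})>0 .
\end{equation}
So the second branch is used with probability tending to one, and then
\[
\delta:=\|y(\hat W,\hat\varphi)-y\|_\infty\le2\|\hat y-y\|_\infty+1/N=O_p(N^{-1/2}).
\]

By (\ref{J}) and strict monotonicity, Lemma \ref{hmm} applies to each gap with an $\eta$ that does not depend on $N$. The fitted values of $\rho$, $J$ and $\pi=J\one$ are therefore within $O(\delta)$ of the true ones. So is the fitted $\kappa$, which is a polynomial in the overlap with bounded degree and coefficients.

For the first gap, (\ref{J}) can be rewritten as
\[
\kappa^{-2}\big(J-(1-\kappa^2)\pi\pi^\top\big)=U^\top U,\qquad U=\Lambda^{-1/2}\Gamma .
\]
Since $U$ is upper triangular with positive diagonal, it is the unique Cholesky factor of the left side. It depends smoothly on that positive definite matrix. Its row sums are $\sqrt{\lambda_d}$, so it determines $\lambda$ and $\Gamma$ smoothly. The second gap is the same after reversing the order of the states, which makes $\Gamma^\top$ upper triangular. In both gaps, therefore, the fitted $\Gamma$ is within $O(\delta)$ of the true one when $\delta$ is small.

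It remains to read off $\theta$. In the first gap, (\ref{Gamma}) gives
\[
\Gamma(d,d)/\lambda_d=m_{g-d},\qquad(1-c_{01})\lambda_d=a_{d-1}-a_d .
\]
The second identity yields $a_1,\dots,a_g$, since $a_0=1$. The first yields $m_0,\dots,m_{g-1}$, and (\ref{emit1}) then yields $m_h,\dots,m_{T-1}$. In the second gap, $\Gamma(d,d)/\lambda_d=m_{h-d}$ yields $m_0,\dots,m_{h-1}$. Finally, (\ref{emit2}) with $\alpha_d=(1-c_{12})\lambda_d$ yields $a_{g+1},\dots,a_T$. All these operations are locally Lipschitz, so $\hat\theta-\theta=O_p(N^{-1/2})$. The last assertion follows from Lemma \ref{local} and (\ref{lip}).\epf

\noindent\textit{Remark:} For $\varphi=1$, the graphs $G_0$, $G_T$ and any one graph between them estimate the same $T$ moments for which the method of \cite{lho} uses all of $G_0,\dots,G_T$. If observation begins at an unknown later time, $m_1,\dots,m_{T-1}$ are still estimated consistently despite survivor bias.
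\medskip

By lengthening the window we can recover all of $W$. Let $d_1$ denote the Wasserstein-1 distance. Let $\mathcal U$ be the class of distributions on $(0,1)$ that dominate one half of the uniform distribution. We use two results of Kong and Valiant for distributions on $[-1,1]$. \cite[Propositions 1 and 2]{kv} If the vectors of the first $k$ moments of two distributions are at Euclidean distance $z$, then $d_1\le C/k+C3^kz$ for an absolute constant $C$. Conversely, for even $k$ there are two distributions with the same first $k-2$ moments and $d_1>1/(2k)$.

\begin{theorem}\label{growing}
Let $\varphi=1$, and let $T\to\infty$ with $T=o((\log N)^{1/3})$. There is an absolute constant $C_0$ such that the estimator based on $G_0,G_{T-1},G_T$ satisfies
\[
P\big(d_1(\hat W,W)\le C_0/T\big)\to1
\]
for every $W$, and uniformly over $W\in\mathcal U$. On the other hand, every estimator based on all of $G_0,\dots,G_T$ has error at least $1/(128KT)$ with probability at least $1/2$ for some $W\in\mathcal U$. Thus three snapshots attain the minimax rate of the complete record over $\mathcal U$.
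\end{theorem}

\pf The statistics involve at most $e^{CT^2}$ explorations of size at most $CT^3$, and the tree means of their denominators are at least $e^{-CT}$. Apply Lemma \ref{local} with $r=\sqrt{T\log N}$ and $x=N^{-2/5}$. Since $T^2/r\to0$ and $Tr=o(\log N)$, we obtain $\|\hat y-y\|_\infty\le N^{-1/3}$ with probability tending to one. This settles the case of a point mass.

Otherwise, since $h=1$,
\[
\varrho_{j+1}-\varrho_j\ge m_{j+2}m_j-m_{j+1}^2=\frac12\iint(pp')^j(p-p')^2\,dW(p)\,dW(p')\ge e^{-C(j+1)} .
\]
The quantity (\ref{test}) is thus at least $e^{-CT}$, so the second branch is used. In the first gap, $\pi_b\ge\Gamma(b,b)\ge e^{-CT}$. By (\ref{J}), Lemma \ref{hmm} applies with $\eta=e^{-CT}$. It shows that $\varrho_0,\dots,\varrho_{T-2}$ are fitted to within $e^{CT^3}N^{-1/3}$. As $m_j=\varrho_0\cdots\varrho_{j-1}$, the first $T-1$ moments are fitted to within $N^{-1/4}$ for large $N$. The first result of Kong and Valiant gives the upper bound. All constants can be taken uniform over $\mathcal U$, because the lower bounds on the integrals are uniform there.

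For the lower bound, a dyad undergoes at most $KT$ trials by time $T$. The law of $(G_0,\dots,G_T)$ therefore depends only on $m_1,\dots,m_{KT}$. Take the pair of Kong and Valiant with $k=2KT+2$, map it affinely to $[1/4,3/4]$, and mix each member equally with the uniform distribution. The resulting members of $\mathcal U$ generate identically distributed data, and their distance exceeds $1/(16k)\ge1/(64KT)$.\epf

\section{Number of Snapshots under Three Survey Designs}

Alternating walks require contacts to be linked across respondents. We now ask what is lost when this is not possible. Throughout this section $\varphi=1$, and the network is observed at $n$ times that do not depend on $N$ or on the data.

\medskip\noindent\textbf{Design 1 (anonymous edge histories):} For every dyad seen at least once, we record the set of snapshots in which it is joined. Only the unordered list of these sets is kept. This is enough to compute edge survival fractions such as those of \cite{lho}.

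\medskip\noindent\textbf{Design 2 (egocentric):} Every node reports such an unordered list for its own contacts. Contacts are not linked across nodes.

\medskip\noindent\textbf{Design 3 (sociocentric):} The labeled graphs are observed.
\medskip

Let $n_j(T)$ be the least $n$ for which some choice of times and some estimator under Design $j$ is consistent for $(m_1,\dots,m_T)$ for every $W$.

The \emph{coarse pattern} of a stub records, for each pair of consecutive snapshots, whether they belong to the same spell. Its distribution has $2^{n-1}-1$ free probabilities. When the gaps double, these determine just as many moments.

\begin{lemma}\label{doubling}
At the times $s_j=2^j-1$, $0\le j<n$, the distribution of the coarse pattern under $\mu$ determines $m_1,\dots,m_{2^{n-1}-1}$. This holds among all distributions $W$ on $[0,1]$.
\end{lemma}

\pf For a polynomial $f$, put $\ell(f)=\int(1-p)f\,dW$, $\mathsf Df=pf$ and $\mathsf Pf=pf+\ell(f)$. Suppose that, on some event concerning the past of a stub, its current persistence probability has sub-probability distribution $fW$. One step later the distribution is $(\mathsf Pf)W$, and it is $(\mathsf Df)W$ if we also require survival. Let $\mathcal B_j$ be the set of polynomials $\mathsf B_j\cdots\mathsf B_11$, where each $\mathsf B_i$ is $\mathsf D^{s_i-s_{i-1}}$ or $\mathsf P^{s_i-s_{i-1}}$. These have degree at most $s_j$, and their coefficients depend only on $m_1,\dots,m_{s_j}$. Their integrals against $W$ are probabilities of events about the coarse pattern.

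Let $W\ne W'$ give the same coarse pattern distribution, and let $\mathcal P_s$ denote the polynomials of degree at most $s$. We show by induction that their moments agree up to order $s_j$ and that $\mathcal B_j$ spans $\mathcal P_{s_j}$. This is clear for $j=0$.

Assume it for some $j<n-1$ and write $s=s_j$, so that the next gap is $s+1$. The polynomials in $\mathcal B_j$ are the same for $W$ and $W'$, and $\int p^{s+1}f\,dW=\int p^{s+1}f\,dW'$ for each of them. Since they span $\mathcal P_s$, the moments agree up to order $2s+1=s_{j+1}$.

The form $(f_1,f_2)\mapsto\ell(f_1f_2)$ is positive definite on $\mathcal P_s$. Indeed, if $\ell(f^2)=0$ for a nonzero $f\in\mathcal P_s$, then the same holds for $W'$. Both distributions would then be supported on the at most $s+1$ zeros of $(1-p)f$, and their common moments would force $W=W'$.

Now use the telescoping identity
\[
(\mathsf P^{s+1}-\mathsf D^{s+1})f=\sum_{i=0}^s\mathsf P^i(\mathsf P-\mathsf D)\mathsf D^{s-i}f=\sum_{i=0}^s\ell(p^{s-i}f)\,\mathsf P^i1 .
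\]
The polynomial $\mathsf P^i1$ is monic of degree $i$. By positive definiteness, the coefficients $\ell(p^{s-i}f)$ take arbitrary values as $f$ ranges over $\mathcal P_s$. So the span of $\mathcal B_{j+1}$ contains $\mathcal P_s$. It also contains $p^{s+1}\mathcal P_s$, and hence equals $\mathcal P_{2s+1}$.\epf

For the lower bounds it is not enough to count limiting frequencies, because an estimator might exploit rare features such as short cycles or recurring dyads. The next lemma rules this out. Fix $T+1$ points of $(0,1)$, and let $\mathcal W$ be the $T$-dimensional simplex of distributions on them with all masses at least $1/(2T+2)$. For $n\ge2$ snapshots, define $\Psi:\mathcal W\to\mathbb R^r$ as follows.
\begin{itemize}
\item Under Design 1, $\Psi$ lists the $r=\binom n2$ overlaps $c(s,t)$.
\item Under Design 2, $\Psi$ lists $r=2^{n-1}-1$ of the coarse pattern probabilities.
\item Under Design 3 with $n=2$, $\Psi$ is the single overlap $c(s,t)$, and $r=1$.
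\end{itemize}

\begin{lemma}\label{dominate}
In each case there are constants $\epsilon,C>0$ such that the following holds for large $N$. For every $W\in\mathcal W$ there is an event $\mathcal G$ with $P_W(\mathcal G)\ge\epsilon$, and a measure $Q_N$ of total mass at most $C$ that depends on $W$ only through $\Psi(W)$, such that
\[
P_W(\{\text{data}\in\mathcal E\}\cap\mathcal G)\le Q_N(\mathcal E)\quad\text{for all }\mathcal E.
\]
\end{lemma}

\pf Take $H$ to be the last observation time. All constants below are uniform over $\mathcal W$. Let $\mathcal G$ be the event that there are no self-loops, that $\mathcal R=0$, and that
\begin{equation}\label{typical}
|n_I-X\mu_I|\le C_1\sqrt X\quad\text{for all }I .
\end{equation}
By (\ref{lr}), we may work with $P^*$ on $\mathcal G$.

We use a standard fact about configuration models. If the degrees and the maximum degree of a forbidden graph are bounded, then a uniform matching of sufficiently many stubs gives a simple graph with no forbidden edge with probability at least a constant $\epsilon_1>0$. \cite{bc,mckay} Apply this at each step, forbidding all dyads joined earlier. With probability at least $\epsilon_1^{H+1}$, every step either succeeds or frees only a bounded number of stubs. The latter is excluded by (\ref{typical}) for large $N$. By (\ref{var}), choosing $C_1$ large gives $P_W(\mathcal G)\ge\epsilon_1^{H+1}/2$.

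By Stirling's formula, $(2k-1)!!$ is within a constant factor of $(2z)^ke^{-z}$ when $z$ is of order $X$ and $|k-z|=O(\sqrt X)$. Apply this with $(k,z)=(n_I,X\mu_I)$ and $(F_t,Xv_t)$. Let $\mathcal V$ be a set of types. Specify patterns $(\omega_x)$ for all stubs $x$, satisfying (\ref{typical}), and specify the matchings of the types in $\mathcal V$. By (\ref{history}), the probability of this specification is
\begin{equation}\label{product}
\frac{\prod_Iw_I^{n_I}\prod_{I\notin\mathcal V}(2n_I-1)!!}{\prod_t(2F_t-1)!!}\le C\prod_x\mu(\omega_x)\prod_{I\in\mathcal V}\frac{e^{X\mu_I}}{(2X\mu_I)^{n_I}} .
\end{equation}
Here we used $\mu_{[b,e]}=v_bw_{[b,e]}$, $\sum_e\mu_{[b,e]}=v_b$ and $\prod_x\mu(\omega_x)=\prod_Iw_I^{2n_I}$.

\textit{Design 2.} Take $\mathcal V=\emptyset$. On $\mathcal G$, the data are a function of the coarse patterns. By (\ref{product}), we can take $Q_N$ to be $C$ times the distribution of this function for independent coarse patterns.

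\textit{Design 1.} On $\mathcal G$, inclusion--exclusion shows that the data are determined by the vector $O\in\mathbb Z^r$ that counts the spells covering each pair of snapshots. By (\ref{typical}), $O$ is within $C\sqrt X$ of $X\Psi(W)$.

For independent patterns, $2O$ is a sum of $2X$ independent copies of a vector in $\{0,1\}^r$. This vector takes the value $0$ and $r$ linearly independent values, each with probability bounded below. The latter come from the coarse patterns with exactly one block of two or more snapshots, and they are independent because they are triangular under inclusion of blocks. Condition on the summands that take other values. Except with exponentially small probability, this leaves a multinomial vector with order $X$ trials and $r+1$ cells, so each value of $O$ has probability at most $CX^{-r/2}$. By (\ref{product}), we can let $Q_N$ give mass $CX^{-r/2}$ to each lattice point within $C\sqrt X$ of $X\Psi(W)$.

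\textit{Design 3.} Let the times be $s<t$ and write $c=c(s,t)$. We may enlarge the data to the two stub matchings $M_s,M_t$. Their union consists of some number $j$ of common edges, together with alternating cycles. On $\mathcal G$, every common edge is a single spell and $|j-cX|\le C\sqrt X$.

Let $\mathcal V$ consist of the types that contain $s$ or $t$. Then $\sum_{\mathcal V}\mu_I=2-c$ and $\sum_{\mathcal V}n_I=2X-j$. Sum the right side of (\ref{product}) over all patterns that are compatible with $(M_s,M_t)$ and make each common edge a single spell. The sum factors over components. A common edge contributes $\sum_{I\ni s,t}\mu_I^2/\mu_I=c$. A cycle with $2l$ edges contributes $\operatorname{tr}S^l$, where $S$ is indexed by the gained types and
\[
S(I',I'')=\sum_{I\text{ lost}}\mu(I\in\omega\mid I'\in\omega)\,\mu(I''\in\omega\mid I\in\omega).
\]
The matrix $S$ is stochastic. Its entries are bounded below, since the lost type $[s,s]$ is compatible with every gained type. Hence $\operatorname{tr}S^l\le1+C_2\zeta^l$ for constants $C_2$ and $\zeta<1$. We can therefore take
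\[
Q_N(M_s,M_t)=C\,\frac{e^{X(2-c)}c^j}{(2X)^{2X-j}}\,1\{|j-cX|\le C\sqrt X\}\prod_{\text{cycles}}(1+C_2\zeta^l).
\]

It remains to bound the mass of $Q_N$. Fix a matching on $2k$ points. The number of matchings that form with it exactly $i_l$ cycles of length $2l$, for each $l\ge1$, is $2^kk!/\prod_l(2l)^{i_l}i_l!$. Let $z_k$ be the average of $\prod(1+C_2\zeta^l)$ over all matchings. Then
\[
\sum_k\frac{(2k-1)!!}{2^kk!}z_kx^k=\exp\Big(\sum_{l\ge1}\frac{(1+C_2\zeta^l)x^l}{2l}\Big)=(1-x)^{-1/2}(1-\zeta x)^{-C_2/2}.
\]
The coefficients of $(1-x)^{-1/2}$ are $(2k-1)!!/(2^kk!)$, which are of order $(k+1)^{-1/2}$. Those of the second factor decay exponentially. So $z_k$ is bounded. Choosing $M_s$, then the common edges, and then the rest of $M_t$, we find that the mass is at most
\[
C\sum_{|j-cX|\le C\sqrt X}(2X-1)!!\binom Xj\big(2(X-j)-1\big)!!\,\frac{e^{X(2-c)}c^j}{(2X)^{2X-j}}\le C'\sum_j\binom Xjc^j(1-c)^{X-j}=C',
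\]
where we used Stirling's formula with $z=X$ and $z=X(1-c)$.\epf

\begin{theorem}\label{count}
For every $T\ge2$,
\[
\sqrt{2T}<n_1(T)\le2\lceil\sqrt T\rceil,\qquad n_2(T)=1+\lceil\log_2(T+1)\rceil,\qquad n_3(T)=3 .
\]
\end{theorem}

\pf We start with the upper bounds. Theorem \ref{main} gives $n_3(T)\le3$.

Under Design 2, encode a coarse pattern by the monomial $\prod_Bz_B$ over its blocks $B$ of snapshots. Let $\Phi_W(z)$ be the mean of this monomial. On the tree, the report of a node of degree $k$ has generating function $\Phi_W^k$, which determines $\Phi_W$. By Lemma \ref{doubling}, the distribution of this report determines $m_1,\dots,m_T$ when $2^{n-1}-1\ge T$. Take $k$ to be the most common degree, and choose a distribution on $[0,1]$ whose report distribution is closest to the empirical one among nodes of degree $k$. The empirical distribution is consistent by Lemma \ref{local}. The distributions on $[0,1]$ form a compact set, the report distribution is continuous in $W$, and $k$ takes finitely many values. Hence the fitted moments are consistent.

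Under Design 1, we use the elementary sparse ruler. \cite{leech} Let $q=\lceil\sqrt T\rceil$, and observe at times $0,1,\dots,q-1$ and $q,2q,\dots,q^2$. The overlaps $c(0,s)=m_s$ for $s<q$ determine $u_0,\dots,u_{q-1}$. By (\ref{overlap}), with $c(-1,t)=0$,
\[
m_{iq-s}=\frac{c(s,iq)-c(s-1,iq)}{u_s},\qquad0\le s<q,\quad1\le i\le q .
\]
Substituting the empirical overlaps gives consistent estimators of $m_1,\dots,m_{q^2}$.

For the lower bounds we may assume $n\ge2$, since an extra snapshot can be ignored. It suffices to show that no consistent estimator exists when $r<T$. The map $\Psi$ is polynomial. Near an interior point of $\mathcal W$ where its rank is maximal, the constant rank theorem gives a curve on which $\Psi$ is constant. Distinct members of $\mathcal W$ have distinct vectors $(m_1,\dots,m_T)$, by Vandermonde's formula.

Choose $L>C/\epsilon$ points $W_1,\dots,W_L$ on this curve, and disjoint neighborhoods of their moment vectors. Let $\mathcal E_i$ be the event that the estimator falls in the $i$th neighborhood. Consistency and Lemma \ref{dominate} would give $Q_N(\mathcal E_i)\ge\epsilon-o(1)$ for every $i$, with the same measure $Q_N$. The events are disjoint, which contradicts the bound on the mass of $Q_N$. Randomized estimators are covered by including their random seed in the data.\epf

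\section{Epidemic Curve for the SIR Process}

It is conceivable that an epidemic could be predicted from less information than is needed to recover the network dynamics. We show that this is not the case.

Consider the discrete-time susceptible-infectious-recovered (SIR) process. At time $t_0$, each node is infectious independently with probability $\varepsilon$ and is otherwise susceptible. In round $t$, each edge of $G_t$ from an infectious node to a susceptible node transmits with probability $\beta$. Each node that was infectious then recovers with probability $\gamma$. Newly infected nodes are infectious from the next round. Let $\Xi_t$ be the fraction of nodes that have been infected by the end of round $t$.

Milewska, van der Hofstad and Zwart showed that SIR epidemics on dynamic random graphs are governed by a suitable local limit. \cite{mhz} Part (a) below combines that idea with Theorem \ref{main}.

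\begin{proposition}\label{sir}
(a) For every admissible pair, any fixed $t_0<t_1<t_2$ and any given $\varepsilon,\beta,\gamma$, the snapshots $G_{t_0},G_{t_1},G_{t_2}$ predict $(\Xi_{t_0},\dots,\Xi_{t_2})$ with error $O_p(N^{-1/2})$.

(b) Let $\varphi=1$, $t_0=0$ and $T\ge2$, and fix $\gamma<1$. Under Design $j$, the least number of snapshots from which $(\Xi_0,\dots,\Xi_T)$ can be predicted with error $o_p(1)$, for every $W$ and all given $\varepsilon,\beta$, is $n_j(T)$.
\end{proposition}

\pf Attach the initial states and recovery coins to the nodes, and the transmission coins to the spells. Whether a node has been infected by round $t$ is decided by an exploration to depth $t-t_0+1$. Hence $\Xi_t=\xi_t(\theta)+O_p(N^{-1/2})$, where $\xi_t(\theta)$ is the probability that the root of the tree has been infected. By Theorem \ref{main}, $\xi_t(\hat\theta)$ is the predictor required in (a). By (\ref{lip}), any consistent estimator of $m_1,\dots,m_T$ likewise gives a consistent predictor in (b).

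For the converse, $\xi_t$ is a polynomial in $(\varepsilon,\beta)$ whose degree is bounded in terms of $K$ and $T$. Consistent predictions on a finite grid of values of $(\varepsilon,\beta)$ therefore give consistent estimators of its coefficients. We compute the coefficient of $\varepsilon\beta^2$.

The coefficient of $\varepsilon$ is the expected sum, over the nodes of the tree, of the probability that the root is infected when that node is the only initial case. Only nodes at distance one or two contribute to the $\beta^2$ term.

A neighbor whose spell with the root starts at $b$ and contains $s$ first transmits in round $s$ with probability $(1-\gamma)^s(1-\beta)^{s-b}\beta$. Since $s-b$ counts the earlier rounds of the spell, neighbors contribute
\[
-\bar k\sum_{0\le s'<s\le t}(1-\gamma)^s\,c(s',s).
\]
A path of two spells transmits in rounds $s'<s$ with probability $\beta^2(1-\gamma)^{s-1}+O(\beta^3)$. The expected number of such paths into the root is $\bar k\,[E(k^*)-c(s',s)]$, because the two spells must be distinct. The coefficient of $\varepsilon\beta^2$ in $\xi_t-\xi_{t-1}$ is therefore
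\[
\bar k(1-\gamma)^{t-1}\Big[t\,E(k^*)-(2-\gamma)\sum_{s=0}^{t-1}c(s,t)\Big].
\]
This determines the sum of overlaps, and by (\ref{overlap}),
\[
\sum_{s=0}^{t-1}c(s,t)=t\,m_t+\sum_{i=1}^{t-1}(t-i)\,u_im_{t-i}.
\]
The last sum is a polynomial in $m_1,\dots,m_{t-1}$. So $m_1,\dots,m_T$ can be estimated consistently in turn, which requires at least $n_j(T)$ snapshots.\epf

\section{Discussion and Conclusion}

In the TCM with edge-level persistence, the number of snapshots needed depends on how the records are linked. A window of $T$ steps requires order $\sqrt T$ snapshots of anonymous edges, $1+\lceil\log_2(T+1)\rceil$ egocentric snapshots, or three sociocentric snapshots. These numbers apply both to recovering the model and to predicting epidemic curves. Three linked snapshots even determine the statistics of contacts that began and ended between observations.

These are large-network results, and they do not imply that three waves are efficient in a study of a few hundred people. The error amplification in the proof of Theorem \ref{growing} is $e^{CT^3}$, and we have not determined the best possible dependence on $T$. The lower bounds in Theorem \ref{count} concern observation times that are fixed in advance. We have also assumed bounded degrees. Most importantly, the method relies on the defining feature of the TCM, that a freed stub is reused immediately. If dyads evolved independently, an alternating walk would carry no such timing information.

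Several questions remain. One is whether three snapshots suffice under Model 3 of \cite{lho}, where persistence is a product of node-level variables and the birth time alone is no longer a Markov state. Another is whether the method survives a random delay between partnerships. A third is how the required network size falls as snapshots are added, which would turn the present results into a quantitative guide for study design.

\end{document}
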